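# Query learning of ordered binary decision diagrams with repeated layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakamura's algorithm learns an ordered binary decision diagram (OBDD) with a number of equivalence queries that is independent of the number $m$ of variables, and a number of membership queries that is logarithmic in $m$. It relies on knowing that the variables skipped by an edge are ignored. We ask whether the same is possible when those variables are processed by a rule unknown to the learner, and show that it is. If the target has width $w$ and its layers form $k$ runs of identical layers, our polynomial-time algorithm learns it with $O(kw^{10})$ equivalence queries and $kw^{O(1)}\log m$ membership queries. Neither the layers nor the ends of the runs are given, and every variable may be relevant. For fixed $w\ge 3$ and $3\le k\le m^{1-\epsilon}$, both bounds are optimal up to a constant factor. If the ends of the runs are given, the dependence on $m$ disappears. In particular, the words of length $m$ accepted by a $w$-state automaton can be learned with $w^{O(1)}$ queries about words of that length alone.

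*Keywords:* Ordered binary decision diagram; Exact learning; Reduction rule; Finite automaton

## 1. Introduction

Ordered binary decision diagrams (OBDDs) are a standard data structure for boolean functions [4]. Gavaldà and Guijarro [7] showed that, for a given variable ordering, they can be learned from equivalence and membership queries by adapting Angluin's algorithm for deterministic finite automata (DFAs) [1]. Nakamura [12] removed the linear dependence of their query bound on the number $m$ of variables. For a target with $n$ nodes, his algorithm asks at most $n$ equivalence queries and $O(n(\log m+n))$ membership queries. Bounds of this form were later obtained for zero-suppressed diagrams (ZDDs) [11] and multi-terminal diagrams [13]. Angluin's method has also been adapted to tree-structured diagrams [5].

The algorithms in [11–13] save queries on the variables that an edge skips, and each has the meaning of a skip built in. In an OBDD the skipped bits are ignored, and in a ZDD they must be zero. Two things are true of such a stretch of variables: one operation is repeated throughout it, and the learner knows the operation. *Is repetition alone enough?*

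To make this precise, write the target as a layered program of width $w$, with one layer per variable. Suppose that its layers form at most $k$ runs of identical layers. An OBDD or ZDD with $n$ nodes has $w,k=O(n)$. The class also contains parities of intervals, modular counters, comparisons of interleaved numbers, and the restriction of any $w$-state DFA to words of length $m$.

Known methods do not settle the question. Already for parity, the diagrams above have $\Omega(m)$ nodes, and the reduction of Blum, Hellerstein and Littlestone [3] saves nothing because no variable is irrelevant. Algorithms for DFAs and cover automata [1,8,14] need queries on words of other lengths. The halving algorithm [9] uses $O(k\log m+kw\log w)$ equivalence queries, but it takes a majority over exponentially many programs. To our knowledge, no polynomial-time algorithm with a query bound polynomial in $k$, $w$ and $\log m$ was known.

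We give a deterministic polynomial-time algorithm that asks $O(kw^{10})$ equivalence queries and $kw^{O(1)}\log m$ membership queries. Its hypotheses are OBDDs of width at most $w$. Consequently, a decision diagram can be learned with Nakamura's dependence on $m$ even if each edge has its own unknown finite-state reduction rule. When the ends of the runs are given, the total number of queries can be made independent of $m$.

The algorithm uses Angluin's observation tables and the counterexample search of Rivest and Schapire [14]. Its main new step converts a string found at one level into a pattern $Pv^*u$ that serves an arithmetic progression of levels across almost the whole run. The existence of such patterns in a known automaton is the idea behind Chrobak's normal form [6]. Here they must be found by queries that preserve the length, without knowing where the run begins. The tables are then extrapolated along the progressions by linear recurrences, as in shift-register synthesis [10], and a wrong extrapolation reveals the end of a run.

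Section 2 gives the definitions, and Section 3 recalls Nakamura's algorithm. Section 4 states lower bounds and describes our data structure. The algorithm is given in Section 5 and analyzed in Section 6. Section 7 contains two applications, and Section 8 concludes.

## 2. Preliminaries

The variable ordering is $x_1<\dots<x_m$, where $m\ge2$. Assignments are written as strings, and $\lambda$ is the empty string. For a target $f$, a *membership query* on $x\in\{0,1\}^m$ returns $f(x)$. An *equivalence query* on a hypothesis $H$ returns YES or a string on which $H$ and $f$ differ.

A *layered program* of width $w$ consists of a set $Q$ of $w$ states, a start state, an output map $Q\to\{0,1\}$, and *layers* $\delta_1,\dots,\delta_m:Q\times\{0,1\}\to Q$. Layer $\delta_i$ reads $x_i$. Such a program is an OBDD in which no variable is skipped, and its reduced OBDD can be computed in polynomial time [4].

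*Level* $i$, for $0\le i\le m$, is the point at which $i$ bits have been read. A level $0<i<m$ is a *breakpoint* if $\delta_i\ne\delta_{i+1}$. An interval $[b,b']$ of levels is *uniform* if no breakpoint lies strictly inside it. The maximal uniform intervals are the *runs*. We *assign* each level to the leftmost run containing it. Let $\mathcal R(m,w,k)$ be the class of functions computed by programs of width $w$ with at most $k$ runs.

For the analysis, fix such a program for the target $f$. Let $\mathrm{st}(a)$ be the state reached by a prefix $a$. Let $\mathrm{out}(q,d)$ be the output obtained by starting in state $q$ at level $m-|d|$ and reading $d$. Thus $f(ad)=\mathrm{out}(\mathrm{st}(a),d)$. We assume that $w\ge 2$ is known (see Remark 8), and put
$$W=w^2,\qquad L=w^3,\qquad E=4w^{10}.$$

A finite sequence over $\mathrm{GF}(2)$ is *$r$-recurrent* if, for some $c_1,\dots,c_r$, every term with at least $r$ predecessors satisfies $\tau_h=c_1\tau_{h-1}+\dots+c_r\tau_{h-r}$. A sequence with a period of at most $r$ is $r$-recurrent. The sum of an $r$-recurrent and an $r'$-recurrent sequence is $(r+r')$-recurrent, as is seen by multiplying their characteristic polynomials. Hence:

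**(R)** Two $L$-recurrent sequences of the same length that agree in their first $2L$ terms are equal.

## 3. Nakamura's algorithm for OBDDs

The algorithm QLearn-$\pi$-OBDD [12] represents each known node by an access string that reaches it. To decide whether a prefix reaches a node or lies on a skipping edge, it uses *twin tests*, which compare two assignments differing in one bit. A counterexample is analyzed by binary search and yields exactly one new node. The number of equivalence queries is therefore the size of the reduced OBDD. For parity this is $2m+1$, although $w=2$ and $k=1$.

One might hope to learn a few levels and continue them periodically. However, the diagram need not have a short period even when $k=1$. Let $p_1,\dots,p_r$ be the first $r$ primes. A DFA with $O(p_1+\dots+p_r)$ states accepts the words $0^i1^j0y$ such that $1\le j\le r$ and $p_j$ divides $|y|$. At a fixed large length $m$, the set of values $j$ accepted after $0^i$ has least period $p_1\cdots p_r$ as a function of $i$. We therefore extrapolate individual table entries rather than whole levels.

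## 4. Data structure for repeated layers

### 4.1. Lower bounds

We first record what any algorithm must pay.

**Theorem 1.** *Let $3\le k\le m$, $r=\lfloor (k-1)/2\rfloor$ and $\ell=\lfloor m/r\rfloor$. Suppose that a deterministic algorithm learns $\mathcal R(m,3,k)$ with at most $N_E$ equivalence queries and $N_M$ membership queries. Whatever its hypotheses and running time,*
$$N_E+N_M\ge r\lfloor\log_2\ell\rfloor\qquad\text{and}\qquad N_E+\frac{N_M}{\ell-1}\ge r .$$

**Proof.** The proof is given in Appendix A. □

For $k\le m^{1-\epsilon}$ with fixed $\epsilon>0$, it follows that $\Omega(k\log m)$ queries are needed. Moreover, an algorithm with $O(k\log m)$ membership queries needs $\Omega(k)$ equivalence queries.

### 4.2. Patterns

An *access pattern* is an expression $A=Pv^*u$ with $1\le|v|\le W$ and $|u|\le W$. It describes at most one string of length $i$, which we denote by $A(i)$ when it exists. A *test pattern* is an expression $B=tz^*R$ with $1\le |z|\le W$ and $|t|\le W$. Its string of length $m-i$, when it exists, is denoted by $B(i)$. The strings $P$ and $R$ may be long.

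**Lemma 2.** *Let $[b,b']$ be uniform.*

*(a) For an access pattern $A=Pv^*u$ there is $1\le p\le w$ with the following property. If $i,i'\in[\max(b,|P|)+W^2,\ b']$, $i\equiv i'\pmod{p|v|}$ and $A(i)$ exists, then $A(i')$ exists and $\mathrm{st}(A(i'))=\mathrm{st}(A(i))$.*

*(b) For a test pattern $B=tz^*R$ and a state $q$ there is $1\le p_q\le w$ with the following property. If $i,i'\in[b,\ \min(b',m-|R|)-W^2]$, $i\equiv i'\pmod{p_q|z|}$ and $B(i)$ exists, then $B(i')$ exists and $\mathrm{out}(q,B(i'))=\mathrm{out}(q,B(i))$.*

**Proof.** A string $y$ induces the same map $\phi_y:Q\to Q$ wherever it is read inside $[b,b']$. Every orbit of such a map is periodic from step $w$ on, with a period of at most $w$. Note also that $W^2-2W\ge wW$.

For (a), let $j_0\geq 0$ be least with $|Pv^{j_0}|\ge b$. Then $|Pv^{j_0}|\le\max(b,|P|)+W$. Every level $i$ in the stated interval with $i\equiv|Pu|\pmod{|v|}$ therefore has $A(i)=Pv^ju$ with $j-j_0\ge w$, and
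$$\mathrm{st}(A(i))=\phi_u\big(\phi_v^{\,j-j_0}(\mathrm{st}(Pv^{j_0}))\big).$$
Take for $p$ the period of the orbit of $\mathrm{st}(Pv^{j_0})$ under $\phi_v$.

For (b), let $j_0\ge0$ be least with $m-|z^{j_0}R|\le b'$. In the same way, $B(i)=tz^jR$ with $j-j_0\ge w$, and
$$\mathrm{out}(q,B(i))=\mathrm{out}\big(\phi_z^{\,j-j_0}(\phi_t(q)),\,z^{j_0}R\big).$$
Take for $p_q$ the period of the orbit of $\phi_t(q)$ under $\phi_z$. □

### 4.3. Segments and predicted tables

The algorithm partitions the levels into intervals called *segments*. Each segment owns a list of access patterns and a list of test patterns. A newly created segment has only $0^*$ in each list. Stored access patterns always have $|u|<W$, so their *extensions* $Pv^*u0$ and $Pv^*u1$ are also access patterns.

The *table* of a level $i$ in a segment $I$ has:

- a column $B(i)$ for each test pattern $B$ of $I$ for which this string exists;
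- an *access row* $A(i)$ for each access pattern $A$ of $I$ for which this string exists;
- if $i\ge1$, two *extension rows* $a0$ and $a1$ for each access row $a$ of level $i-1$.

The true entry in row $a$ and column $d$ is $f(ad)$. The table of the first level of each segment is filled by membership queries. The other tables are predicted as follows.

Let $A$ be an access pattern of $I$ or an extension of one, and let $B$ be a test pattern of $I$. The levels of $I$ at which both have a string form an arithmetic progression $i_1<\dots<i_N$ with difference $\mathrm{lcm}(|v|,|z|)\le W^2$. The *trace* of $A$ and $B$ is the sequence
$$\tau_h=f\big(A(i_h)B(i_h)\big),\qquad 1\le h\le N .$$
Every remaining table entry is a term of a trace. A term is *inner* if $W^2<h\le N-W^2$.

We query all terms that are not inner, and the first $2L$ inner terms. If further inner terms remain, we fit a recurrence of order $L$ to these $2L$ terms by solving a linear system, and use it to predict the rest. The entries at level $m$ are never inner, so they are always correct.

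A *witness* is a block $\tau_h,\dots,\tau_{h'}$ of at most $2L+1$ consecutive inner terms that is not $L$-recurrent. Its *window* is the interval $[i_h-W^2,\ i_{h'}+W^2]$. If the linear system above has no solution, the first $2L$ inner terms are a witness.

**Lemma 3.** *The window of a witness is contained in $I$, has $O(w^7)$ levels, and has a breakpoint strictly inside it. From a wrongly predicted entry, a witness can be found with $O(L\log m)$ membership queries.*

**Proof.** The level of an inner term is at least $i_1+W^2$ and at most $i_N-W^2$. So the window lies in $I$, and it has at most $(2L+2)W^2+1$ levels.

Suppose the window is uniform. Since $i_1\ge|P|$ and $i_N\le m-|R|$, both parts of Lemma 2 apply to all levels of the block, with the window as $[b,b']$. Write
$$f(A(i)B(i))=\sum_{q\in Q}[\mathrm{st}(A(i))=q]\cdot\mathrm{out}(q,B(i)).$$
Along the block, the summand for $q$ has period $pp_q\le w^2$ as a function of the index. The block is therefore $w^3$-recurrent, a contradiction.

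For the last statement, call a block of $2L$ consecutive inner terms *good* if all its terms are predicted correctly. The first such block is good, and the block ending at the wrong term is not. Binary search finds a good block whose shift by one term is not good. The $2L+1$ terms covered by these two blocks agree with the $L$-recurrent prediction in all but the last place. By (R), they form a witness. □

We call this binary search *Locate*.

The tables define a layered hypothesis $H$. At each level, $H$ has one node for each distinct vector among the predicted access rows. One row with that vector is chosen as the node's *representative*. For a bit $y$, the $y$-edge of the node represented by $a$ goes to the node whose vector equals the predicted extension row $ay$. If there is no such node, it goes to an arbitrary node of the next level. Level $0$ has a single node, represented by $\lambda$. A node of level $m$ represented by $a$ outputs $f(a)$, which is its entry in column $\lambda$.

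## 5. Algorithm

We first describe how a string is turned into a pattern. Let $g:\{0,1\}^\ell\to\{0,1\}$, with $\ell\ge1$, be a predicate that we can evaluate, and consider a string $Pv^ju$ of length $\ell$.

For an integer $s\ge W$, an *$s$-move* chooses integers $1\le p\le W$ and $0\le\alpha<\beta\le W$ such that $\sigma=sp|v|$ satisfies $\beta\sigma\le|P|$. It deletes the bits of $P$ between levels $|P|-\beta\sigma$ and $|P|-\alpha\sigma$, and increases $j$ by $(\beta-\alpha)sp$. The length of the string is unchanged. The move is *successful* if the new string satisfies $g$. There are at most $W^3$ choices of an $s$-move.

**Procedure Stretch$(g,c)$**, where $g(c)=1$.

1. For each factorization $c=Pvu$ with $v\ne\lambda$ and $|vu|\le W$, start with $j=1$ and execute Step 2.
2. For $s=2^{\lceil\log_2\ell\rceil}W,\ \dots,\ 4W,\ 2W,\ W$ in this order, make successful $s$-moves until none exists or $W^2$ have been made.
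3. Among the final strings $Pv^ju$, choose one with the shortest $P$, and return $Pv^*u$.

The *mirror image* of Stretch works on reversed strings and returns a test pattern.

Segments are changed by two operations. In both, the new segments start with the patterns $0^*$ only.

- To *cut* a segment at a window $J$, replace it by one singleton segment for each level of $J$ and by the at most two remaining intervals.
- To *split* a segment to which $3E+1$ patterns have been added, sort the levels at which they were added, with multiplicity. Let $l$ be the $(E+1)$st of them. Replace the segment by its part up to and including $l$ and its part after $l$.

**Algorithm QLearn-Runs.** Start with the single segment $[0,m]$, and repeat the following *round*.

1. Update the tables. If a recurrence cannot be fitted, cut at the window of the resulting witness and end the round.
2. If some level has more than $w$ distinct predicted access rows, query its whole table. Some prediction is wrong. Run Locate, cut at the window, and end the round.
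3. Ask an equivalence query for the reduced OBDD of $H$. If the answer is YES, output it and stop. Otherwise let $e=e_1\cdots e_m$ be the counterexample, and let $a_0,\dots,a_m$ be the representatives along its path in $H$.
4. Put $F(i)=f(a_ie_{i+1}\cdots e_m)$. By binary search, find $i$ with $F(i-1)\ne F(i)$. Put $c=a_{i-1}e_i$ and $d=e_{i+1}\cdots e_m$.
5. Query the whole table of level $i$. If some prediction is wrong, run Locate, cut at the window, and end the round.
6. Add one pattern to the segment containing $i$, as follows. We say that it is *added at level $i$*.
   - (a) If the row of $c$ equals no access row, let $g(c')=1$ mean that $f(c'd')=f(cd')$ for every column $d'$ of level $i$. Add the access pattern Stretch$(g,c)$.
   - (b) Otherwise, let $g(d')=1$ mean that $f(cd')\ne f(a_id')$. Add the test pattern returned by the mirror image of Stretch on $(g,d)$.
7. If $3E+1$ patterns have now been added to this segment, split it.

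These steps can always be carried out. In Step 2, a true table has at most $w$ distinct rows. In Step 4, we have $F(0)=f(e)\ne H(e)=F(m)$, and the search gives $f(cd)\ne f(a_id)$. In Step 6(b), the definition of $H$ implies that $c$ and $a_i$ have the same row. Thus $d$ is not a column of level $i$, and in particular $d\ne\lambda$. The proof of Theorem 7 will show that both parts of a split are nonempty.

## 6. Correctness and efficiency

To treat Stretch and its mirror image together, we allow *nondeterministic* layered programs in the next two lemmas. Their layers are sets of labeled transitions, and a string is accepted if it labels a path from an initial state to a final state. Such programs can be reversed without changing their width.

In both lemmas, $g$ is computed by a nondeterministic program of length $\ell$ and width at most $W$ in which $[b,\ell]$ is uniform. The procedure does not know $b$.

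**Lemma 4.** *Let $Pv^ju$ satisfy $g$, and let $|P|\ge b+sW^2|v|$. Suppose that $j\ge W$, or that some accepting path is in the same state before and after one of the copies of $v$. Then some $s$-move is successful.*

**Proof.** In either case, some accepting path contains a cycle labeled $v^p$, with $1\le p\le W$, that begins at the start of a copy of $v$. For $j\ge W$ this follows from the pigeonhole principle.

Put $\sigma=sp|v|$. The $W+1$ levels $|P|-\alpha\sigma$, for $0\le\alpha\le W$, are all at least $b$. The path is in the same state at two of them, say those with indices $\alpha<\beta$. Remove the part of the path between these two levels, and traverse the cycle $(\beta-\alpha)s$ more times. The length is preserved, and every shifted or inserted transition lies in $[b,\ell]$. We obtain an accepting path for the result of the move. □

**Lemma 5.** *Stretch$(g,c)$ evaluates $g$ at $O(W^7\log 2\ell)$ strings. It returns a pattern $Pv^*u$ whose string of length $\ell$ satisfies $g$, and $|P|<b+W^4$.*

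**Proof.** There are at most $W^2$ factorizations and $O(\log2\ell)$ values of $s$. For each pair, at most $W^2\cdot W^3$ moves are tried. Only successful moves are made, so every final string satisfies $g$.

If $\ell-b<W$, the bound on $|P|$ is immediate. Otherwise, an accepting path for $c$ repeats a state within its last $W+1$ levels. Consider the factorization $c=Pvu$ in which $v$ labels this cycle. Any move makes $j\ge W$, so one of the two alternatives in Lemma 4 holds throughout the treatment of this factorization.

We claim that $|P|<b+sW^2|v|$ after the value $s$ has been processed. This is trivial for the first value. For a later value, we begin with $|P|<b+2sW^2|v|$. If the moves stop because none is successful, the claim follows from Lemma 4. Otherwise $W^2$ moves are made, each shortening $P$ by at least $s|v|$, and the claim follows again.

For $s=W$ we obtain $|P|<b+W^4$. The pattern returned has a prefix at most this long. □

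The next lemma is the reason why the number of equivalence queries does not depend on $m$.

**Lemma 6.** *During the lifetime of a segment, at most $2w$ patterns are added to it at any one level, and at most $E$ at the levels assigned to any one run.*

**Proof.** Let $[b,b']$ be the run, and consider an addition at a level $i$ assigned to it.

In Step 6(a), $g(c')$ depends only on $\mathrm{st}(c')$, so $g$ is computed by the first $i$ layers of the target. By Lemma 5, the new pattern $A=Pv^*u$ has the following property:

**(A)** $|P|<b+W^4$, and the state $q=\mathrm{st}(A(i))$ is reached by no earlier access row of level $i$.

In Step 6(b), put $q=\mathrm{st}(c)$ and $q'=\mathrm{st}(a_i)$. The predicate $g$ is computed on $Q\times Q$ by running the last $m-i$ layers from $(q,q')$. By Lemma 5 applied to the reversed program, the new pattern $B=tz^*R$ has the following property:

**(B)** $m-|R|>b'-W^4$ and $\mathrm{out}(q,B(i))\ne\mathrm{out}(q',B(i))$, while no earlier column of level $i$ separates $q$ from $q'$.

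At a fixed level, an addition of the first kind reaches a new state. One of the second kind properly refines the partition of $Q$ induced by the columns. Each kind therefore occurs at most $w$ times per level.

Put $\Delta=W^4+W^2\le2w^8$. At most $w\Delta$ access patterns are added at levels $i<b+\Delta$ of the run. To an access pattern added at a level $i\ge b+\Delta$, attach the signature
$$(q,\ \pi,\ i\bmod\pi),\qquad \pi=p|v|\le W^2,$$
where $p$ is given by Lemma 2(a) for $[b,b']$. By that lemma and (A), the pattern supplies an access row reaching $q$ at every level of the segment in $[b+\Delta,b']$ that is congruent to $i$ modulo $\pi$. A later addition with the same signature would contradict (A). There are at most $wW^4$ signatures.

Similarly, at most $w\Delta$ test patterns are added at levels $i>b'-\Delta$ of the run. To one added at a level $i\le b'-\Delta$, attach the signature
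$$(q,\ q',\ \pi,\ i\bmod\pi),\qquad \pi=p_qp_{q'}|z|\le W^2.$$
By Lemma 2(b) and (B), the pattern separates $q$ from $q'$ at every level of the segment in $[b,b'-\Delta]$ that is congruent to $i$ modulo $\pi$. Again no signature occurs twice, and there are at most $w^2W^4$ of them.

The total is at most $2w\Delta+w^9+w^{10}\le5w^9+w^{10}\le E$. □

**Theorem 7.** *For every $f\in\mathcal R(m,w,k)$, QLearn-Runs outputs the reduced OBDD of $f$ after $O(kw^{10})$ equivalence queries and $kw^{O(1)}\log m$ membership queries. Its hypotheses have width at most $w$, and its running time is polynomial in $m$ and $w$. It is not given $k$, the breakpoints or the layers.*

**Proof.** Every round except the last makes a cut or adds a pattern.

By Lemma 3, a cut turns a breakpoint that lay in a larger segment into a singleton segment. Segments are never merged, so there are at most $k-1$ cuts.

To count the splits, let $\rho(I)+1$ be the number of runs to which levels of the segment $I$ are assigned, and put
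$$\Phi=\sum_I\max(\rho(I)-1,\,0).$$
Initially $\Phi\le k$. When a segment $I$ is divided into intervals, their values of $\rho$ sum to at most $\rho(I)$. Hence $\Phi$ never increases.

In a split at $l$, at least $E+1$ additions were made at levels up to $l$. At most $E$ were made before $l$, and at most $2w\le E$ at $l$. So at least $E+1$ were also made after $l$. By Lemma 6, both parts have $\rho\ge1$, and therefore $\Phi$ decreases. There are thus at most $k$ splits.

The windows of the cuts produce $O(kw^7)$ singleton segments, and each receives at most $2w$ patterns. At most $4k$ other segments ever exist, and each receives at most $3E+1$ patterns. The algorithm therefore stops after $O(kw^{10})$ rounds. It stops only on the answer YES, and each round asks at most one equivalence query. Step 2 guarantees the bound on the width.

A round creates or changes $O(w^7)$ segments, each with $O(E)$ patterns. Only their traces, their first tables and the first tables of their right neighbors need updating. This takes $w^{O(1)}$ membership queries, as does querying one whole table. The only other membership queries occur in Step 4, in Locate and in Stretch. An evaluation of $g$ costs $O(E)$ queries, so by Lemmas 3 and 5 these three searches cost $w^{O(1)}\log m$ queries per round. Each round takes polynomial time, and we may assume $k\le m$. □

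**Remark 8.** The width need not be known. For $K=2,4,8,\dots$, run the algorithm with each power of two $w'$ between $2$ and $K$ in place of $w$. Abort a trial if a step cannot be carried out, or if it would exceed $K/w'$ equivalence queries or $(K/w')\log_2m$ membership queries. The trial with $w\le w'<2w$ succeeds for some $K=kw^{O(1)}$. In total, this takes $kw^{O(1)}$ equivalence queries and $kw^{O(1)}\log m$ membership queries.

## 7. Applications

### 7.1. Unknown reduction rules

Consider an ordered decision diagram in which every edge, including an entry edge to the root, carries a DFA with at most $r$ states and a default value. The DFA reads the variables skipped by the edge. If it accepts, the computation continues at the head of the edge. Otherwise the default value is the output.

In an OBDD every such DFA accepts all strings, and in a ZDD it accepts $0^*$. The edge-specified reductions of [2] allow a choice among a few rules on each edge.

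**Corollary 9.** *A diagram of this kind with $n$ nodes can be learned, as an OBDD, in polynomial time with $(nr)^{O(1)}$ equivalence queries and $(nr)^{O(1)}\log m$ membership queries. The learner need not know the DFAs.*

**Proof.** Take as states the pairs consisting of an edge and a state of its DFA, together with two absorbing states for the outputs. If the head of the current edge is not labeled $x_i$, layer $i$ advances the DFA. Otherwise, it moves to the absorbing state for the default value if the DFA rejects, and to the initial state of the outgoing edge selected by $x_i$ if it accepts. The output map evaluates edges into the sinks in the same way.

All variables that label no node have the same layer. Hence $k\le2n+1$ and $w\le(2n+1)r+2$, and Theorem 7 applies. □

### 7.2. Given breakpoints

The factor $\log m$ is needed only because the breakpoints are unknown.

**Theorem 10.** *If the breakpoints are given, $\mathcal R(m,w,k)$ can be learned in time polynomial in $m$ and $w$ with $k^2w^{O(1)}$ queries in total, using hypotheses of width at most $w$. In particular, the words of length $m$ accepted by a $w$-state DFA can be learned with $w^{O(1)}$ queries about words of that length.*

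**Proof.** There are at most $N=2^ww^{2wk}$ programs with a fixed start state whose breakpoints are among the given levels. If $m\le N$, then $\log m=O(kw\log w)$, and Theorem 7 gives the result.

If $m>N$, we can maintain in polynomial time the list of these programs that agree with all answers so far. As in the halving algorithm [9], let $\hat f$ be their majority vote. It agrees with $f$ on every string whose value is known. We run QLearn-Runs, but carry out each of its three searches with $\hat f$ in place of the membership oracle, and then verify the outcome by real queries.

- In Step 4, the values at both ends are known. We verify the two adjacent values found.
- In Locate, the first block and the wrong term are known. We verify the $2L+1$ terms found.
- In Stretch, we replace Step 2. For each factorization, we make $W$-moves that are successful according to $\hat f$ until none remains, which takes at most $m$ moves. We then verify the values of $f$ that determine $g$ at the final string and at the result of every $W$-move from it.

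If the verification in Stretch passes, each final string satisfies $g$ and has no successful $W$-move. For the factorization chosen in the proof of Lemma 5, Lemma 4 then gives $|P|<b+W^4$. Thus each verified search has the outcome required in Section 6, and the bound on the number of rounds is unchanged.

Each verification costs $w^{O(1)}$ queries. If one fails, we have found a string on which $\hat f$ is wrong. We then delete at least half of the list and repeat the search. This happens at most $\log_2N=O(kw\log w)$ times in all, which proves the bound. □

## 8. Conclusions

The dependence on $m$ achieved by Nakamura's algorithm requires neither irrelevant variables nor a known reduction rule. It suffices that the layers of the target change rarely. For fixed width, $O(k)$ equivalence queries and $O(k\log m)$ membership queries are enough, and Theorem 1 shows that this is optimal for $w\ge3$ and $3\le k\le m^{1-\epsilon}$.

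The exponents of $w$ are large and we have not optimized them. For ordinary OBDDs with few nodes, the bounds of [12] remain much better. Our output is an OBDD with up to about $wm$ nodes, and we do not recover a short description by runs. We leave open whether similar bounds hold when the layers are generated by nested loops of unknown lengths.

## Appendix A. Proof of Theorem 1

For $M\subseteq\{1,\dots,m\}$, let $f_M(x)=1$ if $x$ contains a 1 and its first 1 is at a position in $M$. This function has a program of width 3 whose $i$th layer depends only on whether $i\in M$. Fix $r$ disjoint blocks of $\ell$ consecutive positions. If $M$ consists of one interval in each block, the program has at most $2r+1\le k$ runs. A membership query concerns at most one block, namely the one containing its first 1.

For the first inequality, let $M$ contain the first $\theta_j$ positions of block $j$. The adversary keeps an interval $C_j$ of possible values of $\theta_j$, initially of size $2^{\lfloor\log_2\ell\rfloor}$. If a membership query concerns a block with $|C_j|>1$, its answer is constant on one half of $C_j$, and the adversary keeps that half. For an equivalence query, the adversary picks a block with $|C_j|>1$. The unit vector at the first position of the upper half of $C_j$ has value 1 for that half and 0 for the other. The adversary returns this vector and keeps the half that contradicts the hypothesis. Each query halves at most one interval, and the target is determined only when all intervals are singletons.

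For the second inequality, let $M$ contain one position of each block. Initially every position is a candidate. A membership query is answered 0 unless its first 1 is at the only candidate of a block, so it eliminates at most one candidate. For an equivalence query, the adversary picks two candidates $p,p'$ of one block and returns the unit vector at $p$. It keeps only $p$ in that block if the hypothesis is 0 on this vector, and only $p'$ otherwise. Each of the $r$ blocks therefore requires one equivalence query or $\ell-1$ membership queries. □
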